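# Limits of ARX models of unstable linear systems under nonlinear feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under linear feedback, high-order ARX models recover an unstable plant even if its unstable poles are absent from the noise model. We determine what happens when the regulator is an arbitrary causal map. For a single-input single-output plant with $d\ge1$ such poles and i.i.d. noise of finite variance, we characterize exactly the bounded, uniformly positive input–output spectra that regulators can produce. It follows that the ARX limit is correct in all these experiments if and only if the noise is Gaussian. For every other noise distribution, a globally stabilizing finite-dimensional regulator can drive the limit to any rational plant that meets the true one at most $d$ times on or outside the unit circle, infinity included, subject to a sign condition at real meeting points. No wrong rational limit meets it more often. The direct prediction error method for Box–Jenkins models fails in the same experiments. We also give an estimator that is consistent when fourth moments are bounded and the input has a persistent unpredictable component, which need not be measured.

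## 1 Introduction

The main attraction of the direct approach to closed-loop identification is that the regulator can be ignored. If the data are informative and the model set contains the system, the prediction error method (PEM) is consistent whether the feedback is linear or not, and whether the noise is Gaussian or not [2,3]. High-order autoregressive exogenous (ARX) models offer a least-squares route to the plant and noise model [5], and they are the first step of several efficient methods [6,7].

This theory needs a stable predictor. It therefore excludes unstable poles that the plant does not share with the noise model, as happens when the noise comes from a sensor. Forssell and Ljung [4] handled such poles by adding an all-pass factor to the Box–Jenkins (BJ) structure. Galrinho, Everitt and Hjalmarsson [1] showed that, with Gaussian noise and a linear regulator, an ARX model finds this factor by itself and recovers the plant. Both arguments are spectral, and leave open whether the regulator can still be ignored. Recent work on unstable plants under nonlinear feedback assumes Gaussian noise and uses a measured excitation as an instrument [8].

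We answer this question for single-input single-output plants with i.i.d. noise of finite variance. There are three contributions.

First, we find all bounded, uniformly positive spectra that causal regulators can produce. The regulators may be nonlinear, time-varying, adaptive or randomized. Apart from its variance, the noise distribution enters only through one $d\times d$ matrix, where $d$ is the number of unshared unstable poles (Theorem 2).

Second, we describe the resulting ARX limits (Theorem 3). Gaussian noise always gives the true plant. If $d\ge1$, every other distribution, however close to Gaussian, admits an explicit unbounded family of wrong limits. For the plant simulated in [1], one of them is the zero plant. For BJ systems, the method of [4] with correct orders fails exactly when the ARX model does.

Third, we bound the bias and give a remedy. Under bounded fourth moments, an instrument computed from the data is consistent whenever the input has a persistent unpredictable component (Theorem 7). An example shows that informative data alone are not enough for any estimator.

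The mechanism is that all-pass filtered noise is white, but can be predicted nonlinearly unless it is Gaussian. That phenomenon is known in time series analysis [10,11], and Proposition 1 is the version of it needed here. The new step is to determine what a feedback loop can do with this predictability.

## 2 Problem Statement

The system is that of [1],
$$
y_t=G(q)u_t+H(q)e_t,\qquad G=\frac{L}{\Gamma F},\qquad H=\frac{C}{\Gamma D}. \tag{1}
$$
All five polynomials in $q^{-1}$ are real. The polynomial $L$ has no constant term and the others are monic. We assume throughout that:

- $C$ and $D$ have their roots inside the unit circle, and $F$ has none on it;
- $L$ and $\Gamma F$ have no common root in $|z|\ge1$;
- $\{e_t\}_{t\in\mathbb Z}$ is i.i.d. with zero mean and variance $\lambda_e\in(0,\infty)$.

Write $F=F_sF_a$, where $F_s$ has the roots inside the unit circle, and let
$$
F_a=\prod_{k=1}^d(1-p_kq^{-1}),\qquad F_a^*=\prod_{k=1}^d(1-p_k^{-1}q^{-1}),\qquad |p_k|>1 .
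$$

We read (1) as the difference equation
$$
\Gamma FD\,y_t-DL\,u_t=w_t,\qquad w_t:=FC\,e_t,\qquad t\ge1, \tag{2}
$$
with fixed values of $y_t,u_t$ for $t\le0$, finitely many of them nonzero. Thus the plant state is accessible only through noisy outputs. A *regulator* is any sequence of measurable maps
$$
u_t=\kappa_t(y^t,u^{t-1},r),
$$
where superscripts denote histories and $r$ is a random element independent of $e$. The data $x_t=[y_t,u_t]^\top$ are then functions of $w_1,\dots,w_t$ and $r$.

Let $\bar{\mathbb E}=\lim_N N^{-1}\sum_{t=1}^N\mathbb E$. We call an experiment *informative* if $\sup_t\mathbb E|x_t|^2<\infty$, the covariances $\bar{\mathbb E}x_tx_{t-k}^\top$ exist, and they have a spectrum $\Phi$ with $cI\preceq\Phi\preceq c^{-1}I$ almost everywhere for some $c>0$.

A transfer function with real coefficients is *stable* if it is bounded and analytic in $|z|>1$, including $\infty$. It is a *unit* if its inverse is also stable. Every spectrum as above factors as $\Phi=WW^*$, where $W$ is a unit and $W(\infty)$ is lower triangular.

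As in [1], we study the minimizer of the asymptotic ARX cost
$$
J=\frac1{2\pi}\int_{-\pi}^{\pi}[A,-B]\,\Phi\,[A,-B]^*\,d\omega
$$
over stable $A,B$ with $A(\infty)=1$ and $B(\infty)=0$. The constant term of $[A,-B]W$ is always $[W_{11}(\infty),0]$. Hence the unique minimizer and the minimum are
$$
[\bar A,-\bar B]=[W_{11}(\infty),0]\,W^{-1},\qquad J^\star=W_{11}(\infty)^2 . \tag{3}
$$
The limit plant is $\bar G=\bar B/\bar A$. For linear regulators, the result of [1] is
$$
\bar A=A_\circ:=\frac{\Gamma FD}{CF_sF_a^*},\qquad
\bar B=B_\circ:=\frac{DL}{CF_sF_a^*},\qquad
J^\star=\sigma^2:=\lambda_e\prod_k|p_k|^2, \tag{4}
$$
so that $\bar G=G$. We ask which limits occur when the regulator is unrestricted.

## 3 ARX Minimizers under Nonlinear Feedback

By (2), up to a transient that vanishes in mean square,
$$
A_\circ y_t-B_\circ u_t=\epsilon_t:=\frac{F_a}{F_a^*}e_t=\frac{w_t}{CF_sF_a^*}. \tag{5}
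$$
The process $\epsilon$ is white with variance $\sigma^2$. Fix a minimal realization
$$
\xi_{t+1}=T\xi_t+\mathsf b e_t,\qquad \epsilon_t=\mathsf c\,\xi_t+e_t ,
$$
in which $T$ is $d\times d$ with eigenvalues $1/p_k$. For $s<t$ and $k\ge0$ we have $0=\mathbb E\epsilon_{t+k}\epsilon_s=\mathsf cT^k\mathbb E\xi_t\epsilon_s$. Observability gives
$$
\mathbb E\,\xi_t\epsilon_s=0,\qquad s<t. \tag{6}
$$
Let $\mathcal F_t$ be the $\sigma$-field generated by $w_s$, $s\le t$. It is also generated by $\epsilon_s$, or by $F_ae_s$, for $s\le t$. Define
$$
\hat\xi_t=\mathbb E[\xi_t\mid\mathcal F_{t-1}],\qquad \Sigma=\mathbb E\,\hat\xi_t\hat\xi_t^\top .
$$
The best linear predictor of $\xi_t$ is zero by (6), so $\Sigma$ is the gain from nonlinear prediction. We begin with an auxiliary result in the tradition of [9,10].

**Proposition 1.** *Let $d\ge1$. If $e_t$ is Gaussian, then $\Sigma=0$. Otherwise $\Sigma\succ0$.*

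**Proof.** The Gaussian case follows from (6). Suppose now that $a^\top\hat\xi_1=0$ for some $a\ne0$. We have $a^\top\xi_1=\sum_{k\ge0}\gamma_ke_{-k}$ with $\gamma_k=a^\top T^k\mathsf b$, and some $\gamma_j$ is nonzero by controllability.

Let $\mathcal V$ be the space of real polynomials $h=\sum_k h_kq^{-k}$ divisible by $F_a$. For $h\in\mathcal V$, the variable $\sum_kh_ke_{-k}$ is $\mathcal F_0$-measurable, so
$$
\mathbb E\Big[a^\top\xi_1\exp\Big(i\sum_kh_ke_{-k}\Big)\Big]=0 .
$$
Let $\varphi$ be the characteristic function of $e_t$. The function $\chi=\varphi'/\varphi$ is continuously differentiable near zero. By independence, $\sum_k\gamma_k\chi(h_k)=0$ for all $h\in\mathcal V$ with small coefficients.

Differentiate this identity in a direction $h'\in\mathcal V$, and subtract the result at $h=0$. This gives
$$
\sum_k\delta_kh'_k=0,\qquad \delta_k:=\gamma_k[\chi'(h_k)-\chi'(0)] .
$$
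Only finitely many $\delta_k$ are nonzero. If $\delta_l$ were the last nonzero one, $h'=q^{-l}F_a$ would give $\delta_l=0$. Hence all $\delta_k$ vanish.

Taking $h=s\,q^{-j}F_a$ shows that $\chi'(s)=\chi'(0)=-\lambda_e$ for small $s$. Thus $\varphi(s)=\exp(-\lambda_es^2/2)$ near zero. So $e_t$ has Gaussian moments, and is Gaussian. ∎

Since $A_\circ$ and $B_\circ$ are coprime, there are stable rational $X,Y$ with $A_\circ X+B_\circ Y=1$. Then $X(\infty)=1$, and
$$
\Xi=\begin{bmatrix}A_\circ&-B_\circ\\ Y&X\end{bmatrix}
$$
is a unit with determinant one. Our constructions use regulators in the Youla form [12]
$$
Xu_t=-Yy_t+v_t. \tag{7}
$$
We call such a regulator *finite-dimensional* if
$$
v_t=Q_1w_t+Q_2f(w_t,\dots,w_{t-n})+Q_3r_t .
$$
Here the $Q_i$ are stable and rational, $f$ is bounded and Lipschitz, $r$ is vector Gaussian white noise, and $w_t$ is computed from the data by (2). The input has no effect on $w$, so this loop is globally stable: any two trajectories with the same $e$ and $r$ approach each other exponentially.

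**Theorem 2.** *Let $\Phi=WW^*$ with $W$ a unit and $W(\infty)$ lower triangular, and let*
$$
\Psi=[\Psi_1,\Psi_2]:=[A_\circ,-B_\circ]W .
$$
*Some regulator produces an informative experiment with spectrum $\Phi$ if and only if, for some real $d\times2$ matrix $K$,*
$$
\Psi(z)=\Psi(\infty)+\mathsf c(zI-T)^{-1}K,\qquad \Psi\Psi^*=\sigma^2\ \text{ on } |z|=1, \tag{8}
$$
*and*
$$
\Pi:=\sum_{k\ge0}T^kKK^\top(T^\top)^k\preceq\Sigma . \tag{9}
$$
*If, in addition, $W$ is rational and $\Pi\prec\Sigma$, the regulator can be chosen finite-dimensional.*

**Proof.** *Necessity.* Let $\nu$ be white noise with covariance $I_2$, and put $\tilde x=W\nu$ and $\tilde\epsilon=\Psi\nu$. By (5), the averaged second moments of $(x,\epsilon)$ equal the second moments of $(\tilde x,\tilde\epsilon)$. In particular, $\Psi\Psi^*=\sigma^2$.

Let $\zeta_t$ be a fixed finite linear combination of the components of $x_{t-1},x_{t-2},\dots$, and let $\tilde\zeta_t$ be the same combination for $\tilde x$. Since $\zeta_t$ is determined by $\mathcal F_{t-1}$ and $r$,
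$$
\mathbb E\,\epsilon_{t+k}\zeta_t=\mathsf cT^k\,\mathbb E\,\hat\xi_t\zeta_t,\qquad k\ge0 .
$$
By observability, $\mu(\tilde\zeta_0):=\bar{\mathbb E}\hat\xi_t\zeta_t=\bar{\mathbb E}\xi_t\zeta_t$ exists. Averaging and the Cauchy–Schwarz inequality give, for every $a\in\mathbb R^d$,
$$
\mathbb E\,\tilde\epsilon_k\tilde\zeta_0=\mathsf cT^k\mu(\tilde\zeta_0),\qquad
\big(a^\top\mu(\tilde\zeta_0)\big)^2\le a^\top\Sigma a\ \mathbb E\tilde\zeta_0^2 . \tag{10}
$$
So $\mu$ extends continuously to the closed span of $\tilde x_{-1},\tilde x_{-2},\dots$. As $W$ is a unit, the components of $\nu_{-1},\nu_{-2},\dots$ form an orthonormal basis of that span.

Let $K_j$ be the $d\times2$ matrix of values of $\mu$ on $\nu_{-j}$. By (10), the coefficient of $z^{-k-j}$ in $\Psi$ is $\mathsf cT^kK_j$. This proves (8) with $K=K_1$, and observability gives $K_j=T^{j-1}K$. The functional $a^\top\mu$ therefore has squared norm $\sum_j|a^\top K_j|^2=a^\top\Pi a$. Now (9) follows from (10).

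*Sufficiency.* We construct white noise $\nu$, depending causally on $w$ and $r$, such that $\epsilon=\Psi\nu$. The setting is that of stochastic realization theory [13]. Put
$$
M=\begin{bmatrix}T\\ \mathsf c\end{bmatrix},\qquad
R=\begin{bmatrix}K\\ \Psi(\infty)\end{bmatrix},\qquad
n_t=\begin{bmatrix}\hat\xi_{t+1}\\ \epsilon_t\end{bmatrix}-M\hat\xi_t .
$$
The sequence $n_t$ is a martingale difference for $\mathcal F_t$. Denote its covariance by $\Omega$. By (6),
$$
\operatorname{diag}(\Sigma,\sigma^2)=M\Sigma M^\top+\Omega .
$$
The realization (8), driven by unit white noise, has state covariance $\Pi$ and white output. The argument for (6) applies to it and gives
$$
\operatorname{diag}(\Pi,\sigma^2)=M\Pi M^\top+RR^\top .
$$
Let $\Delta=\Sigma-\Pi\succeq0$. Subtracting the two identities, we obtain
$$
S:=M\Delta M^\top+\Omega=U\Lambda U^\top,\qquad
U=\begin{bmatrix}I&K\\0&\Psi(\infty)\end{bmatrix},\qquad
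\Lambda=\operatorname{diag}(\Delta,I_2).
$$
With $S^+$ the pseudoinverse, define
$$
V=\Lambda U^\top S^+,\qquad V_0=(\Lambda-VSV^\top)^{1/2}.
$$
These are the matrices for regressing a vector of covariance $\Lambda$ on its image under $U$. In particular, the square root exists, and $VS=\Lambda U^\top$, $UV=SS^+$ and $UV_0=0$.

Let $r_t$ be Gaussian white noise with covariance $I_{d+2}$, independent of $e$, and consider
$$
\begin{bmatrix}s_{t+1}\\ \nu_t\end{bmatrix}=V(Ms_t+n_t)+V_0r_t . \tag{11}
$$

We first show that this recursion is stable. Its transition matrix is $V_1M$, where $V_1=[\Delta,0]S^+$. The upper left block of $\Lambda=VSV^\top+V_0^2$ gives
$$
\Delta\succeq(V_1M)\Delta(V_1M)^\top+V_1\Omega V_1^\top . \tag{12}
$$
Suppose $\ell^*V_1M=\vartheta\ell^*$ with $\ell\ne0$ and $|\vartheta|\ge1$. Then $\ell^*\Delta\ne0$, since otherwise $\ell^*V_1=0$. So (12) forces $|\vartheta|=1$ and $\ell^*V_1\Omega=0$. Consequently
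$$
[\ell^*\Delta,0]=\ell^*V_1S=\vartheta\,\ell^*\Delta M^\top .
$$
The first block says that $T$ has the eigenvalue $1/\vartheta$ on the unit circle, which is false.

Take the stationary solution of (11). The same upper left block is its Lyapunov equation, so $s_t$ has covariance $\Delta$. Then $Ms_t+n_t$ has covariance $S$, and the left side of (11) has covariance $\Lambda$. Thus $\nu_t$ has covariance $I_2$ and is uncorrelated with $s_{t+1}$. It is also uncorrelated with later values of $n$ and $r$, so $\nu$ is white.

The vector $Ms_t+n_t$ lies in the range of $S$ almost surely. Multiplying (11) by $U$ therefore gives
$$
\hat\xi_{t+1}-s_{t+1}=T(\hat\xi_t-s_t)+K\nu_t,\qquad
\epsilon_t=\mathsf c(\hat\xi_t-s_t)+\Psi(\infty)\nu_t .
$$
This says that $\epsilon=\Psi\nu$.

Now put $v=[Y,X]W\nu$, so that $\Xi W\nu=[\epsilon,v]^\top$. In (7), use the conditional expectation of $v_t$ given $w_1,\dots,w_t,r_1,\dots,r_t$. By stationarity and martingale convergence, it differs from $v_t$ by a term that vanishes in mean square. Since $\Xi$ is a unit, $x_t-W\nu_t\to0$ in mean square, and the data have spectrum $\Phi$.

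*Finite-dimensional regulators.* Suppose $\Pi\prec\Sigma$ and $W$ is rational. Approximate $\hat\xi_{t+1}$ in mean square by
$$
o_t=f(w_t,\dots,w_{t-n})+\delta r_t',
$$
where $f$ is bounded, Lipschitz and centered, $\delta>0$ is small, and $r'$ is independent standard Gaussian white noise.

Replace $\hat\xi_{t+1}$ by the linear projection of $\xi_{t+1}$ on $\{w_s,o_s:s\le t\}$. This is also the projection of $\hat\xi_{t+1}$. Its covariance is therefore close to $\Sigma$, and exceeds $\Pi$ if the approximation is good enough. The construction above used only orthogonality relations, which hold for this projection too.

The process $(e,w,o)$ is finitely dependent, and $(w,o)$ has a positive definite spectrum. Hence the projection is a stable rational filter of $(w,o)$. It follows that $v$ has the required form. ∎

To translate Theorem 2 into a statement about plants, let $\mathcal D=\{|z|\ge1\}\cup\{\infty\}$. Consider a strictly proper rational function $G'=L'/F'\ne G$, with $L',F'$ coprime polynomials in $q^{-1}$ and $F'$ monic. The *crossings* of $G'$ are the zeros in $\mathcal D$ of
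$$
F'L-L'\Gamma F,
$$
counted with multiplicity. These are the points where $G'$ meets $G$, and $\infty$ is always one of them.

At a crossing, $[F',L']$ is a nonzero multiple of $[\Gamma F,L]$. We call a real crossing *positive* if this multiple is positive. The crossing at $\infty$ is positive. Let $\mathcal G_d$ be the set of $G'$ with at most $d$ crossings, and let $\mathcal G_d^+$ be the subset whose real crossings are all positive.

We can now give the main result.

**Theorem 3.** *Let $\mathcal L$ be the set of rational functions that occur as $\bar G$ in some informative experiment on (1).*

*(a) If $d=0$ or $e_t$ is Gaussian, then (4) holds in every informative experiment.*

*(b) If $d\ge1$ and $e_t$ is not Gaussian, then*
$$
\{G\}\cup\mathcal G_d^+\ \subseteq\ \mathcal L\ \subseteq\ \{G\}\cup\mathcal G_d . \tag{13}
$$
*Every element of $\mathcal G_d^+$ is attained with a finite-dimensional regulator.*

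*(c) In case (b), the first inclusion is an equality if $d=1$. It is also an equality if $\|\Sigma\|/\lambda_e$ is below a positive constant depending only on $T$ and $\mathsf c$.*

**Proof.** In case (a), Proposition 1 and Theorem 2 show that $\Psi$ is constant. Thus $[A_\circ,-B_\circ]W=[W_{11}(\infty),0]$, and (3) gives (4). In all cases $G\in\mathcal L$, as is seen by taking $W=\Xi^{-1}\operatorname{diag}(\sigma,1)$.

For a candidate $G'$, put $\alpha=F'X+L'Y$ and $\beta=F'B_\circ-L'A_\circ$. Then
$$
[F',-L']=\alpha[A_\circ,-B_\circ]+\beta[Y,X].
$$
The factor $D/(CF_sF_a^*)$ is a unit that is positive at the real points of $\mathcal D$. So the crossings are the zeros of $\beta$ in $\mathcal D$, the function $\alpha$ is nonzero at them, and a real crossing is positive exactly when $\alpha>0$ there.

Write $[\Psi_3,\Psi_4]=[Y,X]W$. The pairs $(\bar A,\bar B)$ and $(F',L')$ are each coprime over the stable functions, so they have the same ratio exactly when they differ by a unit. By (3), $\bar G=G'$ if and only if
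$$
\alpha\Psi_1+\beta\Psi_3=Z,\qquad \alpha\Psi_2+\beta\Psi_4=0 \tag{14}
$$
for some unit $Z$. Since $\det W=\Psi_1\Psi_4-\Psi_2\Psi_3$, these equations imply
$$
\beta\det W=-Z\Psi_2 . \tag{15}
$$

*Second inclusion.* By (15), $\Psi_2/\beta$ is a unit. By (8), $F_a^*\Psi_2$ is a polynomial in $q^{-1}$ of degree at most $d$. Hence $\beta$ has at most $d$ zeros in $\mathcal D$.

*First inclusion.* Let $G'\in\mathcal G_d^+$. Let $P$ be a real polynomial in $q^{-1}$ whose zeros are exactly the crossings, so that $\deg P\le d$. For small $\tau>0$, the Fejér–Riesz theorem gives a polynomial $Q$ of degree at most $d$, without zeros in $\mathcal D$ and with $Q(\infty)>0$, such that
$$
|Q|^2=\sigma^2|F_a^*|^2-\tau^2|P|^2\qquad\text{on }|z|=1 .
$$
Set $\Psi=[Q,\tau P]/F_a^*$. By observability, every polynomial of degree at most $d$ divided by $F_a^*$ has the form $\text{const}+\mathsf c(zI-T)^{-1}k$. So (8) holds.

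As $\tau\to0$, Jensen's formula gives $Q(\infty)\to\sigma$. The remaining coefficients of $\Psi$ have total energy $\sigma^2-Q(\infty)^2$, so $K\to0$. By Proposition 1 we may fix $\tau>0$ with $\Pi\prec\Sigma$.

We use the following theorem of Youla, Bongiorno and Lu [14] (see also [12]). Let $g$ and $\beta\not\equiv0$ be stable rational functions without common zeros in $\mathcal D$. Then $g+\beta h$ is a unit for some stable rational $h$ if and only if $g$ has the same sign at all real zeros of $\beta$ in $\mathcal D$, including $\infty$.

The unit $\Psi_1$ is positive at the real points of $\mathcal D$, so this theorem applies to $g=\alpha\Psi_1$. It supplies $\Psi_3$ and $Z$ satisfying the first equation in (14). Since $\Psi_2/\beta$ is a unit, $\Psi_4=-\alpha\Psi_2/\beta$ is stable, and it satisfies the second. Define
$$
W=\Xi^{-1}\begin{bmatrix}\Psi_1&\Psi_2\\ \Psi_3&\Psi_4\end{bmatrix}.
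$$
This matrix is stable and rational, and it is a unit by (15). Also $W_{12}(\infty)=\Psi_2(\infty)=0$. Theorem 2 provides a finite-dimensional regulator with spectrum $WW^*$, and (14) gives $\bar G=G'$.

*Part (c).* If $d=1$, the only crossing is $\infty$, so $\mathcal G_1^+=\mathcal G_1$. In general, $KK^\top\preceq\Sigma$ and $\Psi_1(\infty)^2=\sigma^2-\mathsf c\Pi\mathsf c^\top$. If $\|\Sigma\|/\lambda_e$ is small, $\Psi_1$ is uniformly close to $\Psi_1(\infty)$ and is a unit.

At a real crossing, (14) gives $\alpha\Psi_1=Z$, as a radial limit if the crossing is on the circle. The units $\Psi_1$ and $Z$ agree at $\infty$ and do not change sign on the real part of $|z|>1$. Hence $\alpha>0$ there. ∎

The family of wrong limits is never empty when $d\ge1$. For every real $\tau\ne0$, the plant
$$
\frac{B_\circ-\tau q^{-1}X}{A_\circ+\tau q^{-1}Y}
$$
has a single crossing, at $\infty$. Its first impulse response coefficient differs from that of $G$ by $-\tau$, so the error can be arbitrarily large.

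The next corollary identifies the experiments that fail, and shows that the high model order is not the cause. The modified BJ structure of [4] has the prediction error
$$
\frac{D}{CF_a^*}\Big(F_ay_t-\frac{L}{F_s}u_t\Big). \tag{16}
$$

**Corollary 4.** *In an informative experiment with $d\ge1$, the vector $m=\bar{\mathbb E}\,\xi_{t+1}y_t$ exists, and $\bar G=G$ if and only if $m=0$. If $\Gamma=1$, this is also necessary and sufficient for the true parameters to be a stationary point of the asymptotic PEM cost for (16), with the correct orders.*

**Proof.** The vectors $m$ and $m_u=\bar{\mathbb E}\xi_{t+1}u_t$ exist by the proof of Theorem 2. For a stable rational filter $g=\sum_kg_kq^{-k}$, put $g[T]=\sum_kg_kT^k$. Since $e_t$ is independent of earlier data,
$$
\bar{\mathbb E}\,\xi_{t+1}\,g(q)y_t=g[T]m,
$$
and likewise for $u$. By (5) and (6), $A_\circ[T]m=B_\circ[T]m_u$. Here $A_\circ[T]=0$ by the Cayley–Hamilton theorem, and $B_\circ[T]$ is invertible because $B_\circ(p_k)\neq0$. Hence $m_u=0$. So $m=0$ exactly when the map $\mu$ in (10) vanishes, that is, when $K=0$.

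If $K=0$, then $\Psi$ is constant and (4) holds. Conversely, if $\bar G=G$, then $[A_\circ,B_\circ]$ is a unit times $[\bar A,\bar B]$. By (3), $\Psi_2=0$ and $\Psi_1$ is a unit. It has constant modulus on the circle, so it is constant and $K=0$.

Now let $\Gamma=1$, and use the coefficients of $F_a,F_s,L,C,D$ as local coordinates. At the true parameters, differentiating (16) through $C$, $D$ or $F_a^*$ gives strictly causal filterings of $\epsilon$. Differentiating through $L$ or $F_s$ gives strictly causal filterings of $u$. All of these are uncorrelated with $\epsilon_t$, because $\epsilon$ is white and $m_u=0$.

The remaining terms are $g(q)y_{t-j}$ for $j=1,\dots,d$, with $g=D/(CF_a^*)$. Their correlations with $\epsilon_t$ are $\mathsf cT^{j-1}g[T]m$. Since $g[T]$ is invertible and $(\mathsf c,T)$ is observable, they all vanish exactly when $m=0$. ∎

For a regulator (7) with stationary $v$, we have $y=X\epsilon+B_\circ v$ in steady state. Therefore
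$$
m=B_\circ[T]\,\mathbb E\,\hat\xi_{t+1}v_t .
$$
With non-Gaussian noise, a correct limit thus requires $d$ independent linear conditions on $v$. Linear regulators satisfy them automatically. Adding an independent reference to $v$ does not change $m$.

**Corollary 5.** *Let $d\ge1$, let $e_t$ be non-Gaussian, and let $G'\in\mathcal G_d^+$. Then there are two informative experiments with the same spectrum: one on (1), and one on a Gaussian linear loop with plant $G'$ and no unshared unstable poles. No estimator whose limit depends only on the input–output spectrum is consistent in both.*

**Proof.** Take the rational $W$ constructed for Theorem 3, and let $W^{-1}x=\nu$ with $\nu$ Gaussian white noise. By (3), the first row is a system with plant $G'$ and noise model $1/\bar A$, which shares all the unstable poles of $G'$. The second row is a linear stabilizing regulator with an independent reference. ∎

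## 4 Practical Aspects

Theorem 3 allows large errors for nearly Gaussian noise. These need a poorly conditioned spectrum, because the bias is small in the norm defined by the data.

**Proposition 6.** *In every informative experiment,*
$$
\mathcal E:=\bar{\mathbb E}\big[(\bar A-A_\circ)y_t-(\bar B-B_\circ)u_t\big]^2=\sigma^2-J^\star\le\mathsf c\Sigma\mathsf c^\top .
$$
*If $e_t$ has an absolutely continuous density with finite Fisher information $I_e$ for location, then*
$$
\Sigma\preceq\Big(1-\frac1{\lambda_eI_e}\Big)\mathbb E\xi_t\xi_t^\top,
\qquad
\mathcal E\le\lambda_e\Big(\prod_k|p_k|^2-1\Big)\Big(1-\frac1{\lambda_eI_e}\Big).
$$

**Proof.** By (3), $\mathcal E$ is the squared $H_2$ norm of $\Psi-\Psi(\infty)$. This equals both $\sigma^2-J^\star$ and $\mathsf c\Pi\mathsf c^\top$, so (9) gives the first claim.

Let $\psi$ be minus the logarithmic derivative of the density, and put $\xi'=\sum_{k\ge0}T^k\mathsf b\,\psi(e_{-k})$. Integration by parts gives $\mathbb E[\psi(e_t)\exp(ise_t)]=is\varphi(s)$. For $h\in\mathcal V$, it follows that
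$$
\mathbb E\Big[\xi'\exp\Big(i\sum_kh_ke_{-k}\Big)\Big]=i\Big(\sum_kh_kT^k\mathsf b\Big)\prod_k\varphi(h_k)=0,
$$
because $F_a[T]=0$. These exponentials span a dense subspace of $L^2(\mathcal F_0)$. Hence $\hat\xi_1=\mathbb E[\xi_1-\xi'/I_e\mid\mathcal F_0]$.

The variable $e_t-\psi(e_t)/I_e$ has zero mean and variance $\lambda_e-1/I_e$, which gives the bound on $\Sigma$. The last bound follows from $\mathsf c\,\mathbb E[\xi_t\xi_t^\top]\,\mathsf c^\top=\sigma^2-\lambda_e$. ∎

Bounds of this kind on the gain from nonlinear prediction go back to Kanter [11]. There are non-Gaussian distributions with $\lambda_eI_e$ arbitrarily close to one. By Theorem 3(c), $\{G\}\cup\mathcal G_d^+$ is therefore *exactly* the set of rational limits that are attainable under every non-Gaussian distribution.

By Corollary 5, a general remedy must use more than the spectrum. We use the part of the input that cannot be predicted from the data, even nonlinearly:
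$$
\rho_t=u_t-\mathbb E[u_t\mid y^t,u^{t-1}].
$$
For example, an i.i.d. zero-mean dither added to a deterministic regulator equals $\rho_t$. The construction below follows the partialling-out idea of Robinson [15]. It does not need to estimate $\rho_t$ consistently, so the regulator may vary arbitrarily with time.

Let $\phi_1,\phi_2,\dots$ enumerate the following functions of $(y_t,x_{t-1},x_{t-2},\dots)$: the individual coordinates, and the sines and cosines of finite linear combinations with rational coefficients. Let $\boldsymbol\phi_t$ be the vector of the values $2^{-j}\phi_j$ at time $t$, for $j\le N$. Solve the ridge regression
$$
\hat\theta=\arg\min_\theta\ \frac1N\sum_{t=1}^N(u_t-\theta^\top\boldsymbol\phi_t)^2+N^{-1/2}|\theta|^2 ,
$$
and let $\hat\rho_t=u_t-\hat\theta^\top\boldsymbol\phi_t$. Using $N+n$ samples, form
$$
c_y(k)=\frac1N\sum_{t=1}^N\hat\rho_ty_{t+k},\qquad c_u(k)=\frac1N\sum_{t=1}^N\hat\rho_tu_{t+k}.
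$$
Finally, solve the triangular system
$$
c_y(k)=\sum_{j=1}^k\hat g_j\,c_u(k-j),\qquad k=1,\dots,n. \tag{17}
$$

**Theorem 7.** *Let the regulator be arbitrary. Suppose that $\sup_t\mathbb E|x_t|^4<\infty$ and that, for some $c>0$, $N^{-1}\sum_{t=1}^N\rho_t^2\ge c$ with probability tending to one. Then, for each fixed $n$, the estimates $\hat g_1,\dots,\hat g_n$ converge in probability to the first $n$ impulse response coefficients of $G$.*

**Proof.** Write $\langle a,b\rangle=N^{-1}\sum_{t=1}^Na_tb_t$, and let $\|\cdot\|$ be the corresponding norm. The fourth moments of $|\boldsymbol\phi_t|$ are bounded uniformly in $t$ and $N$.

Comparison with $\theta=0$ gives $\|\hat\rho\|\le\|u\|=O_p(1)$ and $|\hat\theta|=O_p(N^{1/4})$. The normal equations then give
$$
\langle\hat\rho,\boldsymbol\phi\rangle=N^{-1/2}\hat\theta=O_p(N^{-1/4}). \tag{18}
$$
So $\hat\rho$ is asymptotically orthogonal to each fixed $\phi_j$. In particular, $c_y(k)\to0$ for $k\le0$, and $c_u(k)\to0$ for $k<0$.

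Fix $k\ge1$, and split $w_{t+k}=\hat w_t+\eta_t$, where $\hat w_t=\mathbb E[w_{t+k}\mid\mathcal F_t]$. We show that $\hat\rho$ is asymptotically orthogonal to both terms.

Given $\delta>0$, stationarity provides one trigonometric polynomial in finitely many of $w_t,w_{t-1},\dots$ that is within $\delta$ of $\hat w_t$ in $L^2$ for all $t$. By (2), for large $t$ its arguments are fixed linear combinations of $y_t,x_{t-1},\dots$. Since second moments are bounded, rounding their coefficients to rationals costs at most another $\delta$, uniformly in $t$. By (18) and the Cauchy–Schwarz inequality, and since $\delta$ is arbitrary, $\langle\hat\rho,\hat w\rangle\to0$.

Next, $\mathbb E[\eta_t\mid\mathcal F_t,r]=0$, and $\eta_t$ is $\mathcal F_{t+k}$-measurable. So the sequences $\eta_tu_t$ and $\eta_t\boldsymbol\phi_t$ have zero mean and bounded variance, and are uncorrelated at lags $k$ and beyond. Their averages are $O_p(N^{-1/2})$, whence $\langle\hat\rho,\eta\rangle=O_p(N^{-1/4})$.

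Let $C_y=\sum_{k=1}^nc_y(k)q^{-k}$ and $C_u=\sum_{k=0}^nc_u(k)q^{-k}$. By (2) and the above, the coefficients of $\Gamma FD\,C_y-DL\,C_u$ up to order $n$ tend to zero. Dividing by the monic polynomial $\Gamma FD$, the same holds for $C_y-GC_u$. Since $c_u(k)=O_p(1)$, the claim follows from (17) by induction, provided that $c_u(0)$ stays away from zero.

By (18),
$$
c_u(0)=\|\hat\rho\|^2+N^{-1/2}|\hat\theta|^2\ge\|\rho\|^2+2\langle\rho,\,u-\rho-\hat\theta^\top\boldsymbol\phi\rangle .
$$
Both $\rho_t(u_t-\rho_t)$ and $\rho_t\boldsymbol\phi_t$ are martingale differences with bounded variance. The last term is therefore $O_p(N^{-1/4})$, and $c_u(0)\ge c/2$ with probability tending to one. ∎

When the plant order is known, $G$ is a continuous function of finitely many of these coefficients, and is thus estimated consistently.

## 5 Examples

### 5.1 A Plant That Appears to Have No Input

The simulations in [1] use
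$$
G=\frac{q^{-1}-1.7q^{-2}}{1-2q^{-1}+2q^{-2}},\qquad H=\frac{1+0.2q^{-1}}{1-0.9q^{-1}},
$$
for which $d=2$. The candidate $G'=0$ has two crossings, $\infty$ and $1.7$. The second is positive because $F(1.7)>0$. Hence $0\in\mathcal G_2^+$.

For every non-Gaussian noise distribution of finite variance, there is thus a globally stabilizing finite-dimensional regulator that gives informative data and $\bar B=0$. The ARX model then reports that the input has no effect on the output.

### 5.2 Informative Data That No Method Can Use

Let $G=q^{-1}/(1-2q^{-1})$ and $H=1$. Let $e_t=a_t-1$, where the $a_t$ are independent exponential variables of rate one. Take $u_0=-2y_0-1$ and the static regulator
$$
u_t=|y_t|-y_t-1,\qquad t\ge1 .
$$
With $b_t=a_t-y_t$, equation (2) becomes
$$
b_1=2a_0,\qquad b_{t+1}=2\min(a_t,b_t),
$$
which is the exponential Markov chain of Tavares [16].

For two independent exponential variables, the minimum is independent of the difference. By induction, $b_t$ is exponential with rate $1-2^{-t}$ and is independent of $y^{t-1}$. The outputs $y_t=a_t-b_t$ are therefore independent. Their densities converge to the Laplace density $\frac12\exp(-|y|)$, with Hellinger distance $O(2^{-t})$. It follows that
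$$
\Phi=\begin{bmatrix}2&-2\\-2&3\end{bmatrix}\succ0,\qquad \bar A=1,\qquad\bar B=0,\qquad J^\star=2 .
$$
In contrast, (4) would give a root of $\bar A$ at $2$ and $J^\star=4$.

Now apply the same regulator to the plant $G'=0$ with i.i.d. Laplace noise. By Kakutani's theorem [17], product measures with equivalent factors and square-summable Hellinger distances are equivalent. So the laws of the two infinite data records are mutually absolutely continuous, and limits in probability agree under them.

No estimator is consistent for both plants, even if the regulator is known. Here $\rho_t\equiv0$, so the excitation condition of Theorem 7 cannot be replaced by informativeness.

## 6 Discussion

When a plant has unstable poles that are absent from its noise model, the direct approach is valid for every informative experiment exactly when the noise is Gaussian. This does not contradict [2,3], where the prediction error of the true model is unpredictable from past data. In our setting it is only white. A nonlinear regulator can move its predictable part into the input, where a linear model mistakes it for plant dynamics. Theorem 2 says that $\Pi\preceq\Sigma$ is the only constraint on how much can be moved.

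Some limitations remain. The regulators that reach a prescribed wrong limit are built from knowledge of the system, although Corollary 4 decides correctness for any given informative experiment. For $d\ge2$ and strongly non-Gaussian noise, candidates that violate the sign condition are settled only implicitly, through Theorem 2. Finally, Theorem 7 proves consistency without a rate, and multivariable plants are not treated.

## References

[1] M. Galrinho, N. Everitt, H. Hjalmarsson. ARX modeling of unstable linear systems. *Automatica* 75, 2017. arXiv:1603.04184.

[2] L. Ljung. Convergence analysis of parametric identification methods. *IEEE Trans. Automat. Control* 23:770–783, 1978.

[3] U. Forssell, L. Ljung. Closed-loop identification revisited. *Automatica* 35:1215–1241, 1999.

[4] U. Forssell, L. Ljung. Identification of unstable systems using output error and Box–Jenkins model structures. *IEEE Trans. Automat. Control* 45:137–141, 2000.

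[5] L. Ljung, B. Wahlberg. Asymptotic properties of the least-squares method for estimating transfer functions and disturbance spectra. *Adv. Appl. Probab.* 24:412–440, 1992.

[6] M. Galrinho, C. R. Rojas, H. Hjalmarsson. Parametric identification using weighted null-space fitting. *IEEE Trans. Automat. Control* 64, 2019. arXiv:1708.03946.

[7] B. Mu. Sequentially decoupling estimators for Box-Jenkins model estimation. arXiv:2605.01349, 2026.

[8] A. Al-Tawaha, M. Jin, K. F. Aljanaideh. Finite-time Markov-parameter identification of LTI systems using non-causal FIR models: a unified framework for stable and unstable systems. arXiv:2605.24393, 2026.

[9] A. M. Kagan, Yu. V. Linnik, C. R. Rao. On a characterization of the normal law based on a property of the sample average. *Sankhyā A* 27:405–406, 1965.

[10] M. Rosenblatt. Prediction and non-Gaussian autoregressive stationary sequences. *Ann. Appl. Probab.* 5:239–247, 1995.

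[11] M. Kanter. Lower bounds for nonlinear prediction error in moving average processes. *Ann. Probab.* 7:128–138, 1979.

[12] M. Vidyasagar. *Control System Synthesis: A Factorization Approach*. MIT Press, 1985.

[13] A. Lindquist, G. Picci. *Linear Stochastic Systems*. Springer, 2015.

[14] D. C. Youla, J. J. Bongiorno, C. N. Lu. Single-loop feedback-stabilization of linear multivariable dynamical plants. *Automatica* 10:159–173, 1974.

[15] P. M. Robinson. Root-N-consistent semiparametric regression. *Econometrica* 56:931–954, 1988.

[16] L. V. Tavares. An exponential Markovian stationary process. *J. Appl. Probab.* 17:1117–1120, 1980.

[17] S. Kakutani. On equivalence of infinite product measures. *Ann. of Math.* 49:214–224, 1948.
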